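# The Minimax Risk for a Semimartingale Regression Model with Many Exogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aalen's semimartingale regression model is considered with $n$ subjects and $p$ coefficient functions of Sobolev smoothness $s$, without sparsity. The covariates are exogenous i.i.d. Gaussian processes, and $p$ grows faster than $\log n$ and at most polynomially. A penalized form of McKeague's sieve estimator is shown to be asymptotically minimax. Its maximum risk is enclosed asymptotically between two values of a deterministic functional. For linear diffusion covariates and $s>1/2$, consistent estimation is possible if and only if $p=o(n^2)$. For periodic stationary covariates of Brownian roughness and $s>5/4$, the order of the minimax risk is found throughout the range of $p$. There are five regimes, including a critical window around $p=n$, and the exact constant is obtained in the last regime that permits consistency. Away from $p=n$ and $p=n^2$, the periodic results extend to bounded symmetric covariates.

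*Key words and phrases.* Semimartingale regression, method of sieves, minimax risk, Pinsker's theorem, random matrices.

## 1. Introduction

In the regression model of Aalen (1980), the responses $X=(X_1,\dots,X_n)'$ of $n$ subjects are related to an $n\times p$ matrix $Y$ of covariate processes by

$$X(t)=X(0)+\int_0^tY(u)\alpha(u)\,du+M(t),\qquad 0\le t\le1. \tag{1.1}$$

Here $M$ is a square integrable martingale and the functions $\alpha_1,\dots,\alpha_p$ are unknown. McKeague (1986) proved that least squares over a sieve estimates each $\alpha_j$ consistently in $L^2$. He kept $p$ fixed, and noted that one of his identifiability conditions grows restrictive with $p$. Later work on weighted estimators (Huffer and McKeague, 1991) and on rates (Comte and Genon-Catalot, 2024) also has $p$ fixed. Results allowing $p>n$ in related models use sparsity (Gaïffas and Guilloux, 2012; Klopp and Pensky, 2015).

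Without sparsity, $p=n$ looks like a barrier. Beyond it $Y(t)$ has a null space at every instant, and Aalen's estimator, which inverts $Y(t)'Y(t)$, does not exist. But the null space moves when the covariates do, and a sieve estimator integrates over time before it inverts. We therefore ask how many coefficient functions can be estimated, and how accurately.

We answer this for exogenous i.i.d. Gaussian covariates and $\log n\ll p\le n^C$. Theorem 2.1 reduces the minimax problem to a pair of deterministic operator equations, for any orthonormal basis and any Hölder covariance function. For periodic stationary covariates these equations can be analysed explicitly. With covariates of Brownian roughness and coefficients of smoothness $2$, the minimax squared error per coefficient has the following orders.

| Number of covariates | $p\le n/2$ | $p=n+O(n^{9/10})$ | $p=2n$ | $n^{20/19}\le p\le n^2$ |
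|---|---|---|---|---|
| Risk | $n^{-4/5}$ | $n^{-37/50}$ | $n^{-16/25}$ | $(p/n^2)^{2/3}$ |

In the interior of the last range we also find the constant. For covariates of roughness index $H<s+1/2$, we find the threshold for consistency as a function of $H$ and $s$.

The closest earlier result is that of Tu, Frostig and Soltanolkotabi (2024). For constant coefficients and covariates generated by a linear system, they show that the worst-case error becomes quadratic in the ratio of dimension to number of trajectories once that ratio is large. Phillips, Li and Gao (2017) study the degeneracy of the local design for a single series with a fixed number of integrated regressors. For static covariates, Dicker (2016) obtains the exact minimax risk of ridge regression from the Marchenko–Pastur law. We know of no earlier determination of the minimax risk for nonsparse time-varying coefficients when $p\ge n\to\infty$.

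Several ingredients are borrowed. The reduction to Gaussian priors follows Pinsker (1980), and was carried out for random designs, up to constants, by Pathak, Wainwright and Xiao (2024). Equations of our type occur in operator-valued free probability (Helton, Rashidi Far and Speicher, 2007) and, in convolution form, for time-varying communication channels (Hachem, Moustakas and Pastur, 2015). We use the random matrix inequalities of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024), with a Fock space factorization in the manner of Lehner (1999). These inequalities become effective here after the design is normalized by the solution of the equations.

Section 2 states the results, Section 3 gives examples, and the proofs follow in Section 4.

## 2. Estimation of α

Let $(\phi_r)$ be an orthonormal basis of $L^2=L^2[0,1]$ and write $\alpha_{jr}=\langle\alpha_j,\phi_r\rangle$. For weights $1=a_1\le a_2\le\cdots$ put

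$$\Theta=\Big\{\alpha:\ \frac1p\sum_{j=1}^p\sum_r a_r\alpha_{jr}^2\le1\Big\},\qquad \mathcal R(n,p)=\inf_{\tilde\alpha}\sup\ \frac1p\sum_{j=1}^pE\|\tilde\alpha_j-\alpha_j\|^2 .$$

The infimum is over all estimators based on $(X,Y)$. The supremum is over $\alpha\in\Theta$ and the martingales allowed by (A3) below. All $p$ coefficients may be of order one.

Limits are taken as $n\to\infty$ with $p=p_n$. We write $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. Throughout, $\rho=2s/(2s+1)$, with $s$ as in (A1).

The sieve is the span of $\phi_1,\dots,\phi_D$, where $D$ is odd, is bounded by a power of $n$, and satisfies $a_D\ge(np)^2$. McKeague's estimator has coefficient vector $A^{-1}B$, where

$$A_{jr,kl}=\sum_{i=1}^n\int_0^1\phi_r\phi_lY_{ij}Y_{ik}\,dt,\qquad B_{jr}=\sum_{i=1}^n\int_0^1\phi_rY_{ij}\,dX_i .$$

Let $\mathcal T$ be the set of nonnegative definite operators $T$ on the sieve with $\sum_ra_rT_{rr}\le1$. With $\mathbf T=I_p\otimes T$, put

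$$G_T=\mathbf T^{1/2}(I+\mathbf T^{1/2}A\mathbf T^{1/2})^{-1}\mathbf T^{1/2},\qquad b(T)=p^{-1}E\operatorname{tr}G_T .$$

For invertible $T$ this is $G_T=(A+\mathbf T^{-1})^{-1}$. Let $T^*$ maximize $b$ over $\mathcal T$. Our estimator $\hat\alpha$ has coefficient vector $G_{T^*}B$.

Let $y$ denote a generic covariate process, with covariance function $K$. For a bounded self-adjoint operator $V$ on $L^2$, define $S(V)$ by $\langle g,S(V)g\rangle=E\langle yg,Vyg\rangle$. If $V$ has a kernel, then $S(V)$ has kernel $K(t,u)V(t,u)$. For real $x,z>0$ and $T\in\mathcal T$ consider the equations

$$R=\{I+zS(V)\}^{-1},\qquad V=T^{1/2}\{I+xT^{1/2}S(R)T^{1/2}\}^{-1}T^{1/2}. \tag{2.1}$$

The last expression increases with $V$ and is at most $T$. Iteration from $V=T$ therefore decreases to the largest solution, denoted $V_{x,z}(T)$. Put

$$\mathcal V(x,z)=\sup_{T\in\mathcal T}\operatorname{tr}V_{x,z}(T).$$

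The assumptions (A1)–(A4) are listed after the theorems.

**Theorem 2.1.** *Assume (A1)–(A3).*

*(a) The maximum risk of $\hat\alpha$ is $(1+o(1))\mathcal R(n,p)$. If $\sum_ra_r\alpha_{jr}^2\le1$ for every $j$, then $\max_jE\|\hat\alpha_j-\alpha_j\|^2\le(2+o(1))\mathcal R(n,p)$.*

*(b) Let $\varepsilon=\varepsilon_n\in(0,1]$ satisfy $\varepsilon^5n^\rho\to\infty$. If $y$ is not Gaussian, suppose also that $\mathcal V(n,(1+\varepsilon)p)\log^4n\ll\varepsilon^8$. Then*

$$(1-o(1))\,\mathcal V((1+\varepsilon)n,p)\le\mathcal R(n,p)\le(1+o(1))\,\mathcal V(n,(1+\varepsilon)p). \tag{2.2}$$

For the next two theorems put

$$\eta=n^{-(1-\rho)/2},\qquad\gamma=\frac{4s^2+2s}{4s^2+2s-1}.$$

**Theorem 2.2.** *Assume (A1)–(A4) with $y$ Gaussian, $H=1/2$ and $s>1/2$. If $s\le5/4$, suppose also that $|p-n|\gg n^{1-\rho/5}$. Then*

$$\mathcal R(n,p)\asymp\begin{cases}n^{-\rho}(1-p/n)^{1-2\rho},&p\le(1-\eta)n,\\ \eta\,n^{-\rho^2},&|p-n|\le\eta n,\\ (1-n/p)(p^{1-\rho}/n)^{\rho},&(1+\eta)n\le p\le n^\gamma,\\ (p/n^2)^{s/(s+1)},&n^\gamma\le p\le n^2,\\ 1,&p\ge n^2.\end{cases} \tag{2.3}$$

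**Theorem 2.3.** *Assume (A1)–(A4) with $y$ Gaussian, $H=1/2$, $s>1/2$ and $4\pi^2k^2f_k\to\nu^2$ as $|k|\to\infty$. If $n^\gamma\ll p\ll n^2$, then*

$$\mathcal R(n,p)\sim(2s+1)^{1/(s+1)}\left(\frac{4s}{s+1}\cdot\frac{\sqrt p}{\nu n}\right)^{2s/(s+1)}. \tag{2.4}$$

**Theorem 2.4.** *Assume (A1)–(A4) with $y$ Gaussian and $0<H<s+1/2$. Let $p\ge(1+\delta)n$ for a fixed $\delta>0$. Then $\mathcal R(n,p)\asymp\min(1,r_1+r_2)$, where*

$$r_1=\big(p^{2H(1-\rho)}/n\big)^\rho,\qquad r_2=\big(p^{2H}/n^{2H+1}\big)^{2s/(2s+2H+1)}. \tag{2.5}$$

*In particular, $\mathcal R(n,p)\to0$ if and only if $p\ll n^{\{1+2\min(s,H)\}/(2H)}$.*

Theorems 2.2–2.4 also hold for bounded $y$, along sequences for which $|p/n-1|$ is bounded away from zero and the stated risk is $o(\log^{-4}n)$.

**Assumptions.**

(A1) For some $s,c,C>0$, we have $a_r\ge cr^{2s}$ and $\log n\ll p\le n^C$.

(A2) The $Y_{ij}$ are independent copies of a measurable process $y$ that has the same law as $-y$ and is either Gaussian or uniformly bounded. Also $K(t,t)\le1$, and $E\{y(t)-y(u)\}^2\le C|t-u|^\beta$ for some $\beta>0$.

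(A3) $M$ is a square integrable martingale for a filtration in which the paths of $Y$ are known at time zero, and $d\langle M\rangle_t\le I_n\,dt$.

(A4) The basis is trigonometric, and frequency $k$ has weight $\max(1,|k|)^{2s}$. The process $y$ is strictly stationary with period one, and

$$K(t,u)=\sum_{k\in\mathbb Z}f_ke^{2\pi ik(t-u)},\qquad\sum_kf_k=1,\qquad f_k\asymp(1+|k|)^{-1-2H}.$$

**Remarks.**

(i) The lower bounds use only the case in which $M$ is a standard Wiener process. Every result therefore also holds when this is known.

(ii) The rates have a simple explanation. The unresolved part of the coefficients, multiplied by the covariates, acts as additional noise. Let $H=1/2$ and $p\ge2n$, and let $r$ be the risk. This noise masks the frequencies up to $N=\max\{p^{1-\rho},(pr)^{1/2}\}$. The covariates carry information of order $n/N$ above that frequency, so $r\asymp(N/n)^\rho$. The two values of $N$ give the third and fourth lines of (2.3).

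(iii) Time variation is essential. If $K\equiv1$, then $S$ is the identity and (2.1) gives $V\ge(1-x/z)T$. For Gaussian $y$ there is then no uniformly consistent estimator once $p\ge(1+\delta)n$.

(iv) Our assumptions on the design are stronger than McKeague's. They exclude feedback from $X$ to $Y$, and hence at-risk indicators. The penalty $T^*$ depends on $\Theta$ and on the law of $y$. For $s\le5/4$ the critical window remains open.

## 3. Examples

**3.1. Diffusion covariates.** The periodic Ornstein–Uhlenbeck process is the Gaussian process with

$$f_k=\frac{\mu\tanh\mu}{\mu^2+\pi^2k^2},\qquad\mu>0. \tag{3.1}$$

Theorems 2.2 and 2.3 apply with $\nu^2=4\mu\tanh\mu$, which is its quadratic variation per unit time. The threshold for consistency requires neither periodicity nor stationarity of the covariates.

**Proposition 3.1.** *Assume (A1)–(A3), with the basis and weights of (A4) and $s>1/2$. Let $y$ be a Gaussian solution of $dy=\theta(t)y\,dt+\nu(t)\,dW$, where $W$ is a Wiener process and $\theta$, $\nu$ and $1/\nu$ are bounded nonrandom functions. Then $\mathcal R(n,p)\to0$ if and only if $p\ll n^2$.*

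This includes Brownian covariates.

**3.2. Switching exposures.** Take a Poisson process of rate $\mu$ on the circle, conditioned to have an even number of points. Let $y$ start from a random sign and change sign at each point. Its covariance at lag $t\in[0,1]$ is $\cosh\{\mu(1-2t)\}/\cosh\mu$, and its spectrum is (3.1). For $s>1/2$ and $n^\gamma\ll p\le n^{2-\delta}$, these binary exposures thus have the same asymptotic risk (2.4) as the Gaussian process.

**3.3. Smoother exposures.** A periodic Gaussian exposure whose rate of change has Brownian roughness has $H=3/2$. For $s\ge3/2$, Theorem 2.4 puts the threshold at $p\ll n^{4/3}$. Smoother covariates thus permit fewer coefficients to be estimated.

**3.4. Responses with jumps.** Assumption (A3) allows $M$ to be the sum of a continuous martingale and a compensated point process. The volatility and jump intensity may depend on the past, and the noise may be correlated across subjects, provided that the bound on $\langle M\rangle$ holds.

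## 4. Proofs

The letters $c,C$ denote positive constants independent of $n$ and $p$. Put $b^*=b(T^*)$. Theorem 2.1 is an immediate consequence of the following two lemmas.

**Lemma 4.1.** *The function $b$ is concave, $b^*\ge1/(n+1)$, and $\mathcal R(n,p)\sim b^*$. Moreover, Theorem 2.1(a) holds.*

**Lemma 4.2.** *Let $\varepsilon\in(0,1]$ satisfy $\varepsilon^5n^\rho\to\infty$. For any sequence $T=T_n\in\mathcal T$ put $V^-=V_{(1+\varepsilon)n,p}(T)$ and $V^+=V_{n,(1+\varepsilon)p}(T)$, so that $V^-\le V^+$. If $y$ is not Gaussian, suppose that $\operatorname{tr}(V^+)\log^4n\ll\varepsilon^8$. Then*

$$(1-o(1))\operatorname{tr}V^-\le b(T)\le(1+o(1))\operatorname{tr}V^++2n^{-2}.$$

Under (A4) we index by frequency, so that $a_k=\max(1,|k|)^{2s}$. The map $S$ sends the Fourier multiplier $v$ to the multiplier $f*v$. For a summable sequence $\tau\ge0$ on $\mathbb Z$, the analogue of (2.1) is

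$$w=1+p\,f*v,\qquad q=n\,f*(1/w),\qquad v_k=\frac{\tau_k}{1+\tau_kq_k}. \tag{4.1}$$

Here $n$ and $p$ may be real. Let $v(\tau)$ be the decreasing limit of the iteration started at $\tau$. Call $v\ge0$ a *subsolution* if it satisfies (4.1) with $\le$ in the last equation. Put

$$\mathcal W(n,p)=\sup\Big\{\sum_kv_k(\tau):\ \tau\text{ even},\ \sum_ka_k\tau_k\le1\Big\}.$$

**Lemma 4.3.** *Every subsolution is at most $v(\tau)$. The map $\tau\mapsto v(\tau)$ is increasing and concave, commutes with shifts, and satisfies $v(t\tau)\le tv(\tau)$ for $t\ge1$. Under (A4), Theorem 2.1(b) holds with $\mathcal W$ in place of $\mathcal V$.*

**Lemma 4.4.** *If $H<s+1/2$ and $p\ge(1+\delta)n$, then $\mathcal W(n,p)\asymp\min(1,r_1+r_2)$.*

**Lemma 4.5.** *If $H=1/2$ and $s>1/2$, then $\mathcal W(n,p)$ has the order (2.3).*

**Lemma 4.6.** *Under the conditions of Theorem 2.3 on $s$, $f$ and $p$, the quantity $\mathcal W(n,p)$ is asymptotic to the right side of (2.4).*

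Theorems 2.2–2.4, including their versions for bounded $y$, now follow by choosing $\varepsilon$. For Theorem 2.2 take $\varepsilon=\frac14\min\{1,\max(\eta,|p/n-1|)\}$. Multiplying $n$ or $p$ by $1+\varepsilon$ does not change the order of (2.3), and $\eta^5n^\rho\to\infty$ exactly when $s>5/4$. For Theorem 2.3 let $\varepsilon\to0$ sufficiently slowly. For Theorem 2.4 take $\varepsilon=\min(1,\delta/2)$.

Two auxiliary estimates for (4.1) will be needed.

**Lemma 4.7.** *Let $r=\sum_kv_k$ and $N=\lceil\max\{p^{1-\rho},(pr)^{1/(2H+1)}\}\rceil$. Suppose that $\sum_{|k|>N}v_k\le CN^{-2s}$. Then*

$$\sum_{2N\le m<3N}f_{m-k}/w_m\ge cN^{-2H}\qquad\text{for }|k|\le N.$$

**Proof.** Splitting $v$ at frequency $N$ gives

$$\sum_{2N\le m<3N}w_m\le N+CprN^{-2H}+CpN^{-2s}\le CN.$$

By the Cauchy–Schwarz inequality, the sum of $1/w_m$ over this range is at least $cN$. Also $f_{m-k}\ge cN^{-1-2H}$ there. □

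**Lemma 4.8.** *Let $p\ge n/2$, $N=p^{1-\rho}$ and $\kappa=(1-n/p)_+$. Suppose either that $s+1/2>2H$, or that $s+1/2>H$ and $\kappa$ is bounded away from zero. For $d\ge1$ put*

$$z=pd^{-2s-1},\qquad\chi=\min(1,z^{-1/2})+\kappa,\qquad e_d=\sum_jf_j\min(1,|j|/d).$$

*There is a constant $c_0>0$ such that $\mathcal W(n,p)\ge c\chi d^{-2s}$ whenever*

$$e_d\le c_0\chi,\qquad nd^{-2s-1}N^{-2H}\le c_0,\qquad(n/p-1)z^{1/2}\le c_0. \tag{4.2}$$

**Proof.** Let $x_k=d+|k|$. For a small fixed $\zeta>0$ define

$$\tau_k=x_k^{-2s-1}\{(d/x_k)^\zeta+\min(x_k/N,N/x_k)^\zeta\},$$

$$z_k=p\tau_k,\qquad u_k=\min(z_k,z_k^{1/2})+\kappa z_k,\qquad v_k=u_k/p.$$

Then $\sum a_k\tau_k\le C$ and $z\le z_0\le2z$. The sequences $z_k$ and $u_k$ decrease in $|k|$, and $u_k/z_k\ge\chi/2$. We show that $v$ is a subsolution for $24\tau$.

Since $\log u_k$ is a decreasing Lipschitz function of $\log x_k$,

$$u_k\le\{1+C\min(1,|j|/d)\}\,u_{k+j}\qquad\text{for }|j|\le x_k. \tag{4.3}$$

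In particular, $f*u\ge(1-Ce_d)u$.

If $x_k<|j|\le N$, then $x_{k+j}\le2|j|$, so $z_{k+j}\ge c(N/|j|)^{2s+1-\zeta}$. Under either hypothesis this gives $u_{k+j}\ge c(N/|j|)^\theta$ for some $\theta>2H$, provided that $\zeta$ is small. Hence

$$\sum_{|j|>x_k}\frac{f_j}{1+u_{k+j}}\le CN^{-2H}.$$

Combining this with (4.3), we obtain

$$v_kq_k\le\frac np\,\frac{u_k}{1+u_k}+Ce_d+C\,\frac np\,u_kN^{-2H}. \tag{4.4}$$

Next, $u_k(1+u_k)\le6z_k(1+\kappa u_k)$. To check this, use $u_k\le2z_k$ when $z_k\le1$. When $z_k>1$, use $u_k\le2z_k^{1/2}$ if $\kappa z_k^{1/2}\le1$, and $u_k\le2\kappa z_k$ otherwise. Using the third condition in (4.2) when $p<n$, it follows that

$$1-\frac np\,\frac{u_k}{1+u_k}=\frac{1+(1-n/p)u_k}{1+u_k}\ge\frac{1+\kappa u_k}{2(1+u_k)}\ge\frac{u_k}{12z_k}.$$

The first two conditions in (4.2) make each of the last two terms of (4.4) at most $u_k/(48z_k)$. Thus $1-v_kq_k\ge v_k/(24\tau_k)$, which is the subsolution property. Lemma 4.3 now gives $\mathcal W\ge c\sum v_k\ge cdu_0/p\ge c\chi d^{-2s}$. □

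**Proof of Lemma 4.1.** For each fixed $h\in(L^2)^p$ we have $E\|Yh\|^2\le n\|h\|^2$. Let $Y_D$ be the restriction of $h\mapsto Yh$ to the sieve. Then $A=Y_D^*Y_D$ and $EA\le nI$. Jensen's inequality, with $T=\phi_1\otimes\phi_1$, gives $b^*\ge1/(n+1)$.

Write $\alpha=\alpha^D+h$, where $\alpha^D$ is the projection on the sieve. Then $\|h\|^2\le1/(n^2p)$. By (A3),

$$B=A\alpha^D+Y_D^*Yh+\xi,\qquad E(\xi\mid Y)=0,\qquad E(\xi\xi'\mid Y)\le A.$$

With $\Pi=I-G_TA$, the estimation error is

$$G_TB-\alpha=-\Pi\alpha^D+G_T\xi+(G_TY_D^*Yh-h).$$

Since $G_TAG_T\le G_T\le I$, the last term has expected squared norm at most $(n+1)/(n^2p)=o(b^*)$. It may be ignored, even for a single coordinate.

The law of $Y$ is invariant under permutations and sign changes of its columns. The blocks of $\Pi$ therefore satisfy $E\Pi_{jk}^*\Pi_{jl}=0$ for $k\ne l$. Put $U_j=\alpha^D_j\otimes\alpha^D_j$. The remaining mean squared error in coordinate $j$ is at most

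$$\operatorname{tr}(C_T'U_j)+\frac1{p-1}\sum_{k\ne j}\operatorname{tr}(C_T''U_k)+c_T, \tag{4.5}$$

where $C_T'=E\Pi_{11}^*\Pi_{11}$, $C_T''=(p-1)E\Pi_{12}^*\Pi_{12}$ and $c_T=p^{-1}E\operatorname{tr}(G_TAG_T)$. Equality holds for Wiener noise. The average of (4.5) over $j$ is

$$\ell(T,U)=\operatorname{tr}\{(C_T'+C_T'')U\}+c_T,\qquad U=p^{-1}\sum_jU_j\in\mathcal T.$$

This is affine in $U$. It is continuous in $T$ by dominated convergence, since $E\|A\|^2<\infty$.

If the noise is Wiener and the $\alpha_j$ are independent $N(0,U)$, the posterior mean is $G_UB$ and the posterior covariance is $G_U$. Hence $b(U)=\ell(U,U)=\min_T\ell(T,U)$, and $b$ is concave. For $T_t=(1-t)T^*+tU$,

$$b^*\ge b(T_t)=(1-t)\ell(T_t,T^*)+t\ell(T_t,U)\ge(1-t)b^*+t\ell(T_t,U).$$

Letting $t\downarrow0$ gives $\ell(T^*,U)\le b^*$ for all $U\in\mathcal T$. If every $U_j$ belongs to $\mathcal T$, then (4.5) at $T^*$ is at most $2b^*$.

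It remains to prove that $\mathcal R\ge(1-o(1))b^*$. Take Wiener noise and independent $\alpha_j\sim N(0,(1-\delta)T^*)$, with $\delta=(\log n/p)^{1/4}$. By concavity the Bayes risk is at least $(1-\delta)b^*$.

The variable $\Xi=p^{-1}\sum_{j,r}a_r\alpha_{jr}^2$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $1/p$ and have sum at most $1-\delta$. Thus $P(\Xi>1)\le e^{-c\delta^2p}$, which is smaller than any power of $n$.

By projection we need only consider estimators with $\|\tilde\alpha\|^2\le p$. Their loss is at most $2+2\Xi$, and $E\Xi^2\le3$. Parameters outside $\Theta$ therefore contribute $o(1/n)$ to the average risk. □

**Proof of Lemma 4.2.** We first state the two published estimates that are used.

Let $\mathcal X=\mathcal X_0+\sum_a\xi_a\mathcal X_a$ be a self-adjoint random matrix of order $m$. Here $\mathcal X_0$ and the $\mathcal X_a$ are nonrandom and self-adjoint, and the $\xi_a$ are real, centered, uncorrelated and of unit variance. Let $l_a$ be the creation operators on the full Fock space, so that $l_a^*l_b=\delta_{ab}I$ and $l_a^*$ annihilates the vacuum. Put

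$$\mathcal X_{\rm free}=\mathcal X_0\otimes I+\sum_a\mathcal X_a\otimes(l_a+l_a^*),$$

and let $E_0$ denote the matrix-valued vacuum expectation.

Suppose that $\|E(\mathcal X-\mathcal X_0)^2\|\le1$ and that the covariance matrix of the entries of $\mathcal X$ has norm at most $\omega$. Suppose either that $\mathcal X$ is Gaussian, in which case put $L=0$, or that $\mathcal X-\mathcal X_0$ is a sum of independent centered self-adjoint matrices of norm at most $L$. Then the following hold with a universal constant $C$.

(F1) With probability at least $1-2me^{-t}$, every eigenvalue of $\mathcal X$ lies within

$$C\{\omega^{1/4}(\log m)^{3/4}+(\omega t)^{1/2}+L^{1/3}t^{2/3}+Lt\}$$

of the spectrum of $\mathcal X_{\rm free}$.

(F2) For nonreal $\zeta$,

$$\|E(\zeta-\mathcal X)^{-1}-E_0(\zeta-\mathcal X_{\rm free})^{-1}\|\le\frac{\omega}{|\operatorname{Im}\zeta|^5}+\frac{C(L+L^3\log m)}{|\operatorname{Im}\zeta|^4}.$$

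See Bandeira, Boedihardjo and van Handel (2023, Theorems 2.1 and 2.8) and Brailovskaya and van Handel (2024, Theorems 2.9 and 2.14). The numbering is that of the arXiv preprints.

*Step 1: normalization.* Restrict $T$ to its range. Let $(x,z)$ be $(n,(1+\varepsilon)p)$ or $((1+\varepsilon)n,p)$, and let $V,R$ be the corresponding solution of (2.1). Then $V^{-1}=T^{-1}+xQ$, where $Q\le I$ is the compression of $S(R)$ to the range of $T$.

Let $Z$ be the $n\times p$ array of operators $Z_{ij}=R^{1/2}Y_{ij}V^{1/2}$. By (2.1),

$$EZZ^*=\frac pz\,I_n\otimes(I-R),\qquad EZ^*Z=\frac nx\,I_p\otimes(I-V^{1/2}T^{-1}V^{1/2}).$$

Define $\mathbf V=I_p\otimes V$ and

$$\Delta_1=I-EZZ^*,\qquad\Delta_2=I-EZ^*Z,\qquad F=\Delta_2+Z^*\Delta_1^{-1}Z.$$

We always have $\Delta_1\ge I_n\otimes R\ge(1+2p)^{-1}I$ and $\Delta_2\ge\mathbf V^{1/2}\mathbf T^{-1}\mathbf V^{1/2}$.

For $V=V^+$ the bound on $\Delta_2$ is an equality, and $\Delta_1\ge(\varepsilon/2)I$. Consequently $G_T\le\mathbf V^{1/2}F^{-1}\mathbf V^{1/2}$. For $V=V^-$ we have $\Delta_1=I_n\otimes R$ and $\Delta_2\ge(\varepsilon/2)I$, and the inequality for $G_T$ is reversed.

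Since $p^{-1}\operatorname{tr}G_T\le1$, it suffices to find, in each case, an event $\Omega$ such that

$$P(\Omega^c)\le2n^{-2},\qquad\|E(F^{-1}1_\Omega)-I\|\to0. \tag{4.6}$$

The blocks of $Z$ are independent, so its covariance operator has norm at most $E\|Z_{11}\|_{HS}^2=\operatorname{tr}(VQ)$. Let $\psi(t)=t/(1+t)$. The eigenvalues of $T$ beyond the first $d$ have sum at most $1/a_{d+1}$. Therefore

$$x\operatorname{tr}(VQ)=\operatorname{tr}\psi(xT^{1/2}QT^{1/2})\le\operatorname{tr}\psi(xT)\le d+x/a_{d+1}.$$

Taking $d=\lceil n^{1-\rho}\rceil$ gives

$$\operatorname{tr}(VQ)\le Cn^{-\rho}. \tag{4.7}$$

For bounded $y$ we also have $\|Z_{ij}\|\le C(\operatorname{tr}V^+)^{1/2}\ll\varepsilon^4/\log^2n$.

*Step 2: reduction to matrices.* Replace each $Y_{ij}(t)$ by $Y_{ij}(\lfloor Nt\rfloor/N)$. By (A2), this changes $Z$ by at most $CnpN^{-\beta}$ in expected squared Hilbert–Schmidt norm. The new operator has its range in a fixed space of dimension at most $nND$.

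Let $P$ be the projection on the $nND$ leading eigenvectors of $EZZ^*$. By the variational characterization of eigenvalues,

$$E\|(I-P)Z\|_{HS}^2\le CnpN^{-\beta}.$$

Form $F'$ from $PZ$ as $F$ was formed from $Z$. Since $P$ commutes with $\Delta_1$ and $\|\Delta_1^{-1}\|\le1+2p$, taking $N$ to be a large power of $n$ gives $E\|F-F'\|\le n^{-4}$. Thus $\|F-F'\|\le n^{-2}$ outside an event of probability $n^{-2}$.

It is now enough to find an event $\Omega'$, of probability at least $1-n^{-2}$, on which $\|F'^{-1}\|\le C/\varepsilon$ and for which $\|E(F'^{-1}1_{\Omega'})-I\|\to0$. Passing to $PZ$ preserves the lower bounds on $\Delta_1,\Delta_2$, the covariance bound and the bound on the independent summands. We drop the primes and treat $Z$ as a matrix of polynomial size.

*Step 3: the free model.* Put

$$\mathcal X=\begin{pmatrix}\Delta_1&Z\\Z^*&-\Delta_2\end{pmatrix}.$$

The lower right block of $\mathcal X^{-1}$ is $-F^{-1}$. Write $Z=\sum_a\xi_aZ_a$ with standardized uncorrelated $\xi_a$. In the free model $Z$ becomes $U+W$, where $U=\sum Z_a\otimes l_a$ and $W=\sum Z_a\otimes l_a^*$. These satisfy $U^*U=I-\Delta_2$ and $WW^*=I-\Delta_1$. Multiplication shows that

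$$\mathcal X_{\rm free}=(I+\Gamma)^*J(I+\Gamma),\qquad\Gamma=\begin{pmatrix}0&U\\-W^*&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

As $\|\Gamma^2\|\le\|U\|\|W\|<1$, the operator $I+\Gamma$ is invertible. Since $\Gamma^*$ annihilates the vacuum,

$$E_0\mathcal X_{\rm free}^{-1}=J. \tag{4.8}$$

We claim that the spectrum of $\mathcal X_{\rm free}$ avoids $(-\varepsilon/21,\varepsilon/21)$. Let $(u,\theta)$ be a unit vector whose image $(e_1,e_2)$ has norm $g$. Taking the real part of $\langle u,e_1\rangle-\langle\theta,e_2\rangle$ gives

$$\|\Delta_1^{1/2}u\|^2+\|\Delta_2^{1/2}\theta\|^2\le g.$$

Put $t=\|\Delta_1^{1/2}U\theta\|$. Then

$$2\operatorname{Re}\langle U\theta,(U+W)\theta\rangle\ge2\|U\theta\|^2-\|W^*U\theta\|^2-\|\theta\|^2=t^2-\|\Delta_2^{1/2}\theta\|^2.$$

Because $(U+W)\theta=e_1-\Delta_1u$, the left side is at most $2g+2t\sqrt g$. Hence $t^2\le3g+2t\sqrt g$, so $t\le3\sqrt g$. If $\Delta_1\ge(\varepsilon/2)I$, it follows that

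$$1=\|u\|^2+\|U\theta\|^2+\|\Delta_2^{1/2}\theta\|^2\le21g/\varepsilon.$$

If instead $\Delta_2\ge(\varepsilon/2)I$, apply the same argument to $-\mathcal X_{\rm free}$ with the blocks interchanged. This proves the claim.

*Step 4: comparison.* By (4.7) we may take $\omega=Cn^{-\rho}$, and $L\ll\varepsilon^4/\log^2n$. Put $\varepsilon'=\varepsilon/42$. By (F1) with $t=C\log n$, the matrix $\mathcal X$ has no eigenvalue in $(-\varepsilon',\varepsilon')$ on an event $\Omega'$ of probability at least $1-n^{-2}$.

Fix a smooth function $\varphi$ equal to $1/t$ for $|t|\ge1$. The Helffer–Sjöstrand formula (Davies, 1995, Section 2.2) represents it as $\varphi(t)=\int(\zeta-t)^{-1}\mu(d\zeta)$. Here $\mu$ is a complex measure with $\int|\operatorname{Im}\zeta|^{-k}\,d|\mu|<\infty$ for $1\le k\le5$.

Put $\varphi_\varepsilon(t)=\varphi(t/\varepsilon')/\varepsilon'$. Integrating (F2) at the points $\varepsilon'\zeta$, and using (4.8), gives

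$$\|E\varphi_\varepsilon(\mathcal X)-J\|\le Cn^{-\rho}\varepsilon^{-5}+C(L+L^3\log n)\varepsilon^{-4}\to0.$$

On $\Omega'$ we have $\varphi_\varepsilon(\mathcal X)=\mathcal X^{-1}$, and everywhere $\|\varphi_\varepsilon(\mathcal X)\|\le C/\varepsilon$. Taking lower right blocks completes the proof. □

**Proof of Lemma 4.3.** The right side of (4.1) is

$$\Big(\tau_k^{-1}+n\sum_jf_jw_{k-j}^{-1}\Big)^{-1}.$$

Being a multiple of a weighted harmonic mean, it is increasing and concave in $(\tau,w)$, and hence in $(\tau,v)$. Monotonicity, concavity and shift equivariance pass to the iterates and their limit. A subsolution lies below every iterate. The bound on $v(t\tau)$ follows from concavity and $v(0)=0$.

Under (A4), both $\mathcal T$ and the concave function $b$ are invariant under rotations of the circle. Averaging shows that $b$ has a maximizer which is an even Fourier multiplier. Lemmas 4.1 and 4.2 then give the upper bound.

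For the lower bound take an admissible $\tau$, and let $\tau',v'$ be the restrictions of $\tau,v(\tau)$ to the sieve. Then $p\sum_k(v_k-v_k')\le n^{-2}$. With $t=1-n^{-2}$ this gives $1+pf*(tv')\ge t(1+pf*v)$, so $tv'$ is a subsolution for $\tau'\in\mathcal T$. Truncation thus loses at most $O(n^{-2})=o(b^*)$, and Lemma 4.2 applies to $\tau'$. □

**Proof of Lemma 4.4.** Let $\tau$ be admissible and $v=v(\tau)$. Take $r,N$ as in Lemma 4.7 and put $\lambda=nN^{-2H}$. That lemma gives $v_k\le C/\lambda$ for $|k|\le N$. If $\lambda\ge1$, split the sum at $d=\lambda^{1-\rho}\le N$ to get

$$r\le Cd/\lambda+d^{-2s}\le C\lambda^{-\rho}.$$

This bound is trivial if $\lambda<1$, since $r\le1$. Substituting the two possible orders of $N$ yields $r\le C(r_1+r_2)$.

For the lower bound, apply Lemma 4.8 with $d=C_1\max(1,np^{-2H(1-\rho)})^{1-\rho}$. Here $\chi\ge\kappa\ge c$, and $e_d\to0$ as $d\to\infty$. Hence (4.2) holds for large $C_1$, and $\mathcal W\ge c\min(1,r_1)$.

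When $p/n$ is bounded, $r_2\le Cr_1$. We may therefore assume that $p/n$ exceeds a large constant. For $d\ge1$ take

$$v_k=d^{-2s-1}(d/x_k)^{2s+2},\qquad x_k=d+|k|.$$

Then $\sum a_kv_k\le C$ and $\sum v_k\asymp d^{-2s}$. If $|j|\le2x_k$, then $(f*v)_{k+j}\ge f_0v_{k+j}\ge cv_k$. If $|j|>2x_k$, the terms $v_m$ with $|m|\le d$ give $(f*v)_{k+j}\ge cd^{-2s}f_j$. Therefore

$$v_kq_k\le\frac{Cn}p+nd^{-2s-1}\sum_j\frac{f_j}{1+cpd^{-2s}f_j}\le\frac{Cn}p+Cnd^{-2s-1}(pd^{-2s})^{-2H/(2H+1)}.$$

This is at most $1/2$ when $d^{-2s}$ is a small multiple of $\min(1,r_2)$. Then $v$ is a subsolution for $2v$, and Lemma 4.3 gives $\mathcal W\ge c\min(1,r_2)$. □

**Proof of Lemma 4.5.** For $p\ge2n$ the result is Lemma 4.4, since $r_1=r_2$ at $p=n^\gamma$.

Suppose that $p\le n/2$. At an index where $v_k$ is largest, $1\ge v_kq_k\ge nv_k/(1+pv_k)$. Thus $\max v_k\le2/n$, and splitting the sum at $n^{1-\rho}$ gives $\mathcal W\le Cn^{-\rho}$. For the reverse inequality use $q\le n$, with $\tau_k=c/n$ for $|k|\le n^{1-\rho}$.

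From now on $n/2\le p\le2n$.

*Lower bound.* Put $\bar\kappa=\max(\eta,1-p/n)$ and apply Lemma 4.8 with $d=C_1(n\bar\kappa^2)^{1-\rho}$. Then $z\le CC_1^{-2s-1}\bar\kappa^{-2}$ and $N\asymp\eta^{-2}$. For large $C_1$ the last two conditions in (4.2) hold, and $\chi\ge\bar\kappa+\kappa$. Since $d\ge n^{\rho(1-\rho)}$ and $\rho>1/2$, we have $e_d\le C(\log d)/d=o(\eta)$. Hence

$$\mathcal W\ge c(\bar\kappa+\kappa)(n\bar\kappa^2)^{-\rho},$$

which is of the order (2.3).

*Upper bound.* Let $\tau$ be admissible. We first smooth it. Put $d=n^{\rho(1-\rho)}$ and $m=\eta^{-1}\log^2n$, so that $m\le dn^{-c}$. Let $\pi_j$ be the probability sequence proportional to $e^{-|j|/m}$, and set $\bar\tau=\pi*\tau$. Then

$$\sum_{|k|>d}|k|^{2s}\bar\tau_k\le C. \tag{4.9}$$

Indeed, for $|k|>d$, a shift by $|j|\le d/2$ has $a_k\le Ca_{k-j}$. The other shifts contribute at most $\sum_{|j|>d/2}\pi_j(1+|j|)^{2s}=o(1)$.

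Let $v=v(\bar\tau)$ and $r=\sum v_k$. By Lemma 4.3, $v\ge\pi*v(\tau)$, so it suffices to bound $r$. The same lemma turns $\bar\tau_{k+j}\le e^{|j|/m}\bar\tau_k$ into $v_{k+j}\le e^{|j|/m}v_k$. It follows that

$$\|f*f*v-v\|_1\le2\|f*v-v\|_1\le Cr\sum_jf_j\min(1,|j|/m)=o(\eta r).$$

Thus the set $\mathcal E=\{k:(f*f*v)_k\le(1+\eta)v_k\}$ satisfies $\sum_{\mathcal E}v_k\ge r/2$ for large $n$.

Take $N$ as in Lemma 4.7, which applies by (4.9). It gives $r\le CdN/n+Cd^{-2s}$. Hence $pr\le CdN+Cn^{1-\rho^2}=o(N^2)$, and so $N\asymp n^{1-\rho}=\eta^{-2}$.

For $|k|\le d$, the frequencies in $[2N,3N)$ contribute at least $cn^\rho$ to $q_k$. Their total weight under $f_{\cdot-k}$ is $O(\eta^2)$. Apply the Cauchy–Schwarz inequality to the remaining frequencies, or to all frequencies when $|k|>d$. With $n'=(1-\eta)n$ and $p'=(1+\eta)p$, this gives

$$q_k\ge cn^\rho1_{\{|k|\le d\}}+\frac{n'}{1+p'v_k},\qquad k\in\mathcal E.$$

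Let $t_k=n^{-\rho}/c$ for $|k|\le d$, and $t_k=\bar\tau_k$ otherwise. Since $v_k/\bar\tau_k+v_kq_k=1$,

$$\frac{v_k}{t_k}\le\frac{1+(p'-n')v_k}{1+p'v_k}\le\frac1{p'v_k}+(1-n'/p')_+,\qquad k\in\mathcal E. \tag{4.10}$$

Solving this quadratic inequality gives

$$v_k\le(t_k/p')^{1/2}+(1-n'/p')_+t_k,\qquad k\in\mathcal E. \tag{4.11}$$

By (4.9), $\sum t_k\le Cn^{-\rho^2}$. As $s>1/2$, the Cauchy–Schwarz inequality gives $\sum_{|k|>d'}t_k^{1/2}\le C(d')^{1/2-s}$ for all $d'\ge d$. The sum over $|k|\le d$ is at most $Cd^{1/2-s}$. Summing (4.11) over $\mathcal E$ yields

$$r\le C\{\eta+(1-n/p)_+\}\,n^{-\rho^2}.$$

This settles the case $p\ge(1-4\eta)n$.

For smaller $p$ we have $n'-p'\ge(n-p)/2$. The middle term of (4.10) is nonnegative, so $v_k\le2/(n-p)$ on $\mathcal E$. Use this bound for $|k|\le d'=\{n(1-p/n)^2\}^{1-\rho}$, and use (4.11) beyond $d'$. Then

$$r\le\frac{Cd'}{n-p}+Cn^{-1/2}(d')^{1/2-s}\le Cn^{-\rho}(1-p/n)^{1-2\rho}.\qquad\square$$

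**Proof of Lemma 4.6.** We use Pinsker's (1980) calculation. As $\lambda\to\infty$,

$$\max_{\sum a_k\tau_k\le1}\ \sum_k\frac{\tau_k}{1+\lambda\tau_k}\sim P_s\lambda^{-\rho},\qquad P_s=(2s+1)^{1-\rho}\Big(\frac{2s}{s+1}\Big)^\rho. \tag{4.12}$$

The maximum is attained at $\tau_k=\lambda^{-1}(d^sa_k^{-1/2}-1)_+$, for a suitable $d\asymp\lambda^{1-\rho}$.

Put $\Lambda(r)=\nu n/(2\sqrt{pr})$. The right side of (2.4) is the solution $r_*$ of $r_*=P_s\Lambda(r_*)^{-\rho}$. The conditions on $p$ say that $r_*\to0$ and $\sqrt{pr_*}\gg N$, where now $N=p^{1-\rho}$. A Riemann sum approximation shows that

$$L\sum_m\frac{f_m}{1+L^2f_m}\to\frac\nu2\qquad(L\to\infty). \tag{4.13}$$

Restricting the sum to $\delta L\le|m|\le L/\delta$ changes the limit by $O(\delta)$.

*Upper bound.* By Lemma 4.4 we need only consider $\tau$ for which $r=\sum v_k(\tau)\asymp r_*$. Put $L=\sqrt{pr}$. Uniformly for $\delta L\le|m|\le L/\delta$ and $|k|\le N$, we have $f_{m-k}\sim f_m$. For these $m$,

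$$w_m\le(1+o(1))(1+L^2f_m)+e_m,\qquad e_m\ge0,\qquad\sum_me_m\le pN^{-2s}=N.$$

Use $1/(a+e)\ge1/a-e$ for $a\ge1$. The $e_m$ then lower $q_k$ by at most $CnN/(\delta L)^2=o(n/L)$. Letting $\delta\to0$ slowly, (4.13) gives $q_k\ge(1-o(1))\Lambda(r)$ for $|k|\le N$.

The frequencies above $N$ contribute at most $N^{-2s}=o(r)$ to $r$. By (4.12), $r\le(1+o(1))P_s\Lambda(r)^{-\rho}$, that is, $r\le(1+o(1))r_*$.

*Lower bound.* Let $\lambda=\Lambda(r_*)$, and take $\tau$ and $d$ from (4.12). Fix a small $\delta>0$ and $t\in[1/2,1]$. Put $v_k=t\tau_k/(1+\lambda\tau_k)$ on $\mathcal J=\{|k|\le(1-\delta)d\}$, and $v_k=0$ elsewhere.

Then $v_k\ge c\delta/\lambda$ on $\mathcal J$, and $r=\sum v_k\ge t(1-C\delta)r_*$ for large $n$. With $L=\sqrt{pr}$ we have $d=O(N)=o(L)$. For $k\in\mathcal J$, split $q_k=n\sum_mf_{m-k}/w_m$ into three parts.

- If $|m|\le2d$, then $(f*v)_m\ge c\delta\lambda^{-1}/(1+|m-k|)$. These terms contribute at most $C\lambda n(\log d)/(\delta p)=o(\lambda)$.
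- If $2d<|m|\le\delta L$, then $(f*v)_m\ge crf_{m-k}$. These terms contribute at most $C\delta n/L\le C\delta\lambda$.
- If $|m|>\delta L$, then $(f*v)_m\sim rf_m$ uniformly. By (4.13), these terms contribute at most $(1+o(1))\Lambda(r)$.

Thus $q_k\le(1+C_1\delta)t^{-1/2}\lambda$ for large $n$, with $C_1$ independent of $\delta$ and $t$. Choose $t=(1+C_1\delta)^{-2}$. Then $q_k\le\lambda/t$, so $v_k/\tau_k+v_kq_k\le1$ on $\mathcal J$. Hence $v$ is a subsolution, and $\mathcal W\ge(1-C\delta)r_*$. □

**Proof of Proposition 3.1.** We apply Theorem 2.1 with $\varepsilon=1$. Note that $E\{y(t)-y(u)\}^2\le C|t-u|$.

*Necessity.* Suppose that $p\ge\delta n^2$ along a subsequence. Take $T=t\,1\otimes1$ for a fixed $t\in(0,1]$, and form $R$ from $V=T/2$ with $z=p$.

Approximation by step functions shows that the eigenvalues of the covariance operator $K$ beyond the first $N$ have sum at most $C/N$. Therefore

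$$\langle1,S(R)1\rangle=\operatorname{tr}\{K(I+ptK/2)^{-1}\}\le C(pt)^{-1/2}.$$

For $t$ a small multiple of $\min(1,\delta)$, we get $2nt\langle1,S(R)1\rangle\le1$. The iteration in (2.1) with $x=2n$ then stays above $T/2$. Hence $\mathcal V(2n,p)\ge t/2$.

*Sufficiency.* Let $p\ll n^2$, let $T=T_n\in\mathcal T$, and put $V=V_{n,2p}(T)$. Since $\operatorname{tr}V\le d\|V\|+Cd^{-2s}$ for every $d$, it suffices to show that $\|V\|\to0$.

Suppose that $\|V\|\ge\delta$ along a subsequence, and let $g$ be a leading unit eigenvector. Constants below may depend on $\delta$. By (2.1),

$$n\langle g,S(R)g\rangle\le1/\delta. \tag{4.14}$$

Write $|g|_s^2=\sum_ra_r\langle g,\phi_r\rangle^2$. Since $V\le T$, we have $|g|_s^2\le1/\delta$. As $s>1/2$, the functions $g$ are equicontinuous. Hence $|g|\ge1/2$ on an interval of length at least $c$.

Let $N=\lceil\sqrt p\rceil$. Choose $m\asymp N$ consecutive cells of length $1/N$ in that interval, with normalized Haar functions $\psi_1,\dots,\psi_m$. Let $\Sigma$ be the covariance matrix of the variables $\langle\psi_k,yg\rangle$, and let $\Psi$ be the compression of $I+2pS(V)$ to the span of the $\psi_k$. The variational formula for an inverse and the arithmetic–geometric mean inequality give

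$$\langle g,S(R)g\rangle\ge\operatorname{tr}(\Psi^{-1}\Sigma)\ge\frac{m^2(\det\Sigma)^{1/m}}{\operatorname{tr}\Psi}. \tag{4.15}$$

The function $\psi_kg$ has constant sign and size at least $c\sqrt N$ on the second half of its cell. The increments of $W$ there give $\langle\psi_k,yg\rangle$ a variance of at least $cN^{-2}$, conditionally on the history before the cell. Thus $(\det\Sigma)^{1/m}\ge cN^{-2}$.

For any $h$ in the sieve,

$$\sum_kE\langle\psi_k,yh\rangle^2\le\int_0^{1-1/(2N)}E\big\{(yh)(t+\tfrac1{2N})-(yh)(t)\big\}^2dt\le C|h|_s^2/N.$$

Summing over the spectral decomposition of $V$ gives $\operatorname{tr}\Psi\le m+Cp/N\le CN$. The right side of (4.15) is therefore at least $c/N$. By (4.14), $n\le C\sqrt p$, which is a contradiction. □
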